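# The optimal dependence on the barrier parameter in interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arahata, Okuno and Takeda showed that, for fixed tolerances, an interior-point method finds an approximate second-order stationary point of a nonlinear semidefinite barrier problem in $O(\mu^{-4})$ iterations, where $\mu$ is the barrier parameter. We prove under the same smoothness assumptions that the optimal number of evaluations is $\Theta(\mu^{-1/3})$. The lower bound holds for every randomized interior method, already with two variables. The matching method needs no constraint qualification, but it solves a small number of nonconvex model problems globally. With trust-region and Newton steps alone, we obtain $O(\mu^{-2/3})$ for second-order points and the optimal $O(\mu^{-1/3})$ for first-order points. We also obtain the order $\varepsilon^{-3/2}$ in the tolerance whenever $\mu\ge\varepsilon$. Under a uniform Mangasarian–Fromovitz condition, the dependence on $\mu$ drops to an additive $O(\log\log(1/\mu))$.

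## 1 Introduction

This paper concerns the nonlinear semidefinite optimization problem (NSDP)
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad X(x)\succeq O, \tag{1}
$$
with $C^2$ maps $f:\mathbb R^n\to\mathbb R$ and $X:\mathbb R^n\to\mathbb S^m$. Here $\mathbb S^m$ is the space of real symmetric matrices of order $m$. No convexity is assumed. A diagonal $X$ gives an inequality-constrained nonlinear program (NLP).

An interior-point method (IPM) for (1) computes approximate stationary points of
$$
\psi(x):=f(x)-\mu\log\det X(x)
$$
for small $\mu>0$. Arahata, Okuno and Takeda [1] gave the first IPM for (1) with an iteration bound for approximate second-order stationary points (SOSPs). Their bound grows like $\mu^{-4}$, which they relate to the observed slowdown of IPMs as $\mu$ decreases.

We ask how much of this growth is unavoidable. A damped Newton step on a barrier function guarantees a decrease of order $\mu$, so one might expect the answer $\mu^{-1}$. When evaluations of $f$ and $X$ are counted, the answer is $\mu^{-1/3}$.

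Table 1 lists the bounds. The tolerances for the gradient and the Hessian are $\varepsilon_g$ and $\varepsilon_H$, and $\varepsilon:=\min\{1,\varepsilon_g,\varepsilon_H^2\}$. The factor poly, defined in Section 1.4, does not grow with $n$ or $1/\mu$.

**Table 1.** Evaluations at strictly feasible points, for nonconvex constraints and a fixed initial gap. Only the last row uses a constraint qualification.

| Result | Evaluations | Subproblems |
|---|---|---|
| Arahata et al. [1], primal version | $O(\mu^{-1}\varepsilon_g^{-2}+\mu^{-4}\varepsilon_H^{-3})$ | eigenvalue |
| Hinder and Ye [10], NLP, $\varepsilon_g\asymp\mu$ | $O(\mu^{-7/4})$ | trust region |
| Theorem 4.4 | $O(\varepsilon^{-3/2}+\mu^{-1}\varepsilon^{-1/2})$ | trust region |
| Theorem 4.7 | $\mathrm{poly}\cdot\mu^{-2/3}$ | trust region, Newton |
| Theorem 4.7, first-order points | $\mathrm{poly}\cdot\mu^{-1/3}$ | trust region, Newton |
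| **Theorem 4.9** | $\mathrm{poly}\cdot\mu^{-1/3}$ | also a few global ones |
| **Theorem 5.1, lower bound** | $\Omega(\varepsilon_g^{-1}\mu^{-1/3})$ | arbitrary |
| Theorem 6.1 | $\mathrm{poly}+O(\log\log(1/\mu))$ | also a few global ones |

### 1.1 Contributions

1) *The optimal exponent of $\mu$.* Theorems 4.9 and 5.1 together determine the exponent. The upper bound replaces $\mu^{-4}$ by $\mu^{-1/3}$ for the stationarity notion of [1]. The lower bound allows randomization, derivatives of all orders, and feasibility tests at arbitrary points.

2) *Improved bounds at polynomial cost.* Theorems 4.4 and 4.7 use only standard linear algebra. Theorem 4.4 improves the exponents of $\mu$ and $\varepsilon_g$ in [1] even if every inner trust-region step is counted as an iteration.

3) *The role of constraint qualifications.* Theorem 6.1 shows that polynomial growth in $1/\mu$ requires the Mangasarian–Fromovitz constraint qualification (MFCQ) to fail or nearly fail.

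### 1.2 Related works

*IPMs with iteration bounds.* For bound constraints and linear conic constraints, barrier methods reach approximate SOSPs in about $\varepsilon^{-3/2}$ iterations [6, 9, 15]. He, Huang and Lu [8] add nonlinear equalities, which their iterates may violate. They obtain $\widetilde O(\varepsilon^{-11/2})$, or $\widetilde O(\varepsilon^{-7/2})$ under a constraint qualification.

Besides [1], the closest work is that of Hinder and Ye [10], who treat nonconvex inequalities without a constraint qualification. Hamad and Hinder [7] study convex constraints. Jiang et al. [11] give strictly feasible first-order methods under the linear independence constraint qualification. Pei et al. [16] obtain $O(\varepsilon^{-3/2})$ for NLPs under a uniform rank condition along the iterates. For nonconvex constraints without a constraint qualification, we know of no earlier bound for the barrier problem that is sublinear in $1/\mu$, even for NLPs.

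*Techniques taken from earlier work.* Second-order Taylor models of the constraints appear in [5, 13], and [5] minimizes such models globally. Our trust-region steps and local norm are in the spirit of [10]. The accumulating quadratic terms in Section 3.3 follow the proof of the Borwein–Preiss variational principle [3] and resemble recursive regularization [2]. The lower bound uses the standard device of hiding random information along a chain, as in [4].

### 1.3 Notation and outline of the paper

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Norms of the derivatives $D^jX$ are induced by the Euclidean and Frobenius norms, and $DX(x)^*$ is the adjoint of $DX(x)$. For $N\succ O$ we put $\|d\|_N=(d^\top Nd)^{1/2}$, with dual norm $\|\cdot\|_N^*$. The closed Euclidean ball is $\mathbb B(c,t)$. On $\mathcal X:=\{x: X(x)\succ O\}$ we define
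$$
B(x):=-\log\det X(x),\qquad Z(x):=\mu X(x)^{-1},\qquad \omega(x):=1+\|Z(x)\|_F .
$$

**Outline.** Section 2 defines the target points and Section 3 describes the methods. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the MFCQ, and Section 7 lists what remains open.

### 1.4 Assumptions on the objective and constraint

**Assumption 1.** On $\operatorname{conv}\mathcal X$, the norms of $DX$, $D^2X$ and $\nabla^2f$ are at most $L$, and $D^2X$ and $\nabla^2 f$ are $L$-Lipschitz.

**Assumption 2.** We are given $x^1\in\mathcal X$ and $\Delta<\infty$ with $\psi(x^1)-\inf_{\mathcal X}\psi\le\Delta$.

The smoothness assumption of [1] implies Assumption 1 with $L=\max\{L_0,L_1,L_2\}$. The initial merit gap in the bound of [1] is a valid $\Delta$.

Dividing $f,X,\mu,\Delta$ and the tolerances by $\max\{L,\mu\}$ leaves $Z(x)$ unchanged. We therefore assume **$L=1$ and $\mu\le1$** throughout. Put $\delta:=\min\{1,\varepsilon_g,\varepsilon_H\}$. The symbol poly stands for a quantity bounded by a fixed polynomial in
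$$
\Pi:=m+\Delta+\delta^{-1}+\|\nabla f(x^1)\|+\omega(x^1).
$$

## 2 Approximate optimality conditions for NSDPs

The derivatives of $\psi=f+\mu B$ are $\nabla\psi=\nabla f-DX^*Z$ and
$$
d^\top\nabla^2\psi\, d=d^\top\nabla^2f\,d-\langle Z,D^2X[d,d]\rangle+\mu\|X^{-1/2}DX[d]X^{-1/2}\|_F^2. \tag{2}
$$

**Definition 2.1.** A point $x\in\mathcal X$ is an *$(\varepsilon_g,\varepsilon_H)$-SOSP* if
$$
\|\nabla\psi(x)\|\le\varepsilon_g\,\omega(x),\qquad \nabla^2\psi(x)\succeq-\varepsilon_H\,\omega(x)^2I .
$$
It is *$\varepsilon_g$-stationary* if the first inequality holds.

The definition in [1] uses the merit function
$$
\psi_{\mu,\nu}(x,Z)=\psi(x)+\nu\big(\langle X(x),Z\rangle-\mu\log\det X(x)-\mu\log\det Z\big).
$$
With $\omega'=\omega(x)+\|Z\|_F$, a pair $(x,Z)$ is an *$\varepsilon$-SOSP$(\mu,\nu)$* there if
$$
\|\nabla_x\psi_{\mu,\nu}\|\le\varepsilon_g\omega',\qquad 
\|\nabla_Z\psi_{\mu,\nu}\|_F\le\varepsilon_\mu(1+\mu\|Z^{-1}\|_F),\qquad
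\nabla^2_{xx}\psi_{\mu,\nu}\succeq-\varepsilon_H\omega'^2I .
$$

**Proposition 2.2.** *If $x$ is an $(\varepsilon_g,\varepsilon_H)$-SOSP, then $(x,Z(x))$ is an $\varepsilon$-SOSP$(\mu,\nu)$ for all $\nu,\varepsilon_\mu\ge0$.*

*Proof.* At $Z=Z(x)$, the term multiplied by $\nu$ has zero gradient in both variables. Its Hessian in $x$ is the last term of (2), which is nonnegative. ∎

**Definition 2.3 (interior method).** An *interior method* makes adaptive, possibly random, queries $x\in\mathbb R^n$. If $x\in\mathcal X$, it receives the values and derivatives of $f$ and $X$ at $x$; we call this an *evaluation*. Otherwise it learns only that $x\notin\mathcal X$.

One iteration of [1] uses one evaluation. Our methods query only points of $\mathcal X$ and use derivatives up to order two.

## 3 Proposed methods

After an evaluation at a *center* $c\in\mathcal X$, let $\hat f$ and $\hat X$ be the second-order Taylor polynomials at $c$. A hat on any other symbol means that it is formed from $\hat f$ and $\hat X$. For $y\in\mathcal X$, define the matrix $N_y$ by
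$$
d^\top N_yd=\|X(y)^{-1/2}DX(y)[d]X(y)^{-1/2}\|_F^2+\frac{\omega(y)}{\mu}\|d\|^2 .
$$
Note that $\hat N_c=N_c$.

A *trust-region step* for a function $\Phi$ from $y$, with matrix $N$ and radius $\beta$, moves to $y+d$. Here $d$ minimizes the second-order Taylor polynomial of $\Phi$ at $y$ over $\|d\|_N\le\beta$. By [12], there is $\lambda\ge0$ with
$$
(\nabla^2\Phi(y)+\lambda N)d=-\nabla\Phi(y),\qquad \nabla^2\Phi(y)+\lambda N\succeq O,\qquad \lambda(\beta-\|d\|_N)=0. \tag{3}
$$
We call the step *terminal* if $\lambda<20\beta$.

### 3.1 Short-step IPM

Put $\tau=\sqrt\varepsilon/5000$ and $\theta=\min\{1/16,\tau/\sqrt\mu\}$, so that $\tau\le\theta$.

**Algorithm 1.** Start with $c=x^1$.

1. Evaluate at $c$ and put $\Phi(y)=\hat\psi(y)/\mu+2\tau\|y-c\|_{N_c}^2$.
2. From $y=c$, take trust-region steps for $\Phi$ with matrix $N_c$ and radius $\tau$, until a step is terminal or $\|y-c\|_{N_c}\ge\theta$.
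3. If the last step was terminal, evaluate at $y$ and output $y-(\mu N_y)^{-1}\nabla\psi(y)$. Otherwise set $c\leftarrow y$ and go to 1.

### 3.2 Long-step IPM

Algorithm 1 moves at most $\sqrt\mu$ between evaluations. The model $\hat X$, however, has error $O(\mu)$ on a ball of radius $\mu^{1/3}$. To use that whole ball we must keep $\omega$ bounded.

*A preliminary reduction.* Add $\frac\delta2(1+\|x-x^1\|^2)^{1/2}$ to $f$. The first three derivatives of this term have norm at most $\delta/2$. Hence a $(\delta/2,\delta/2)$-SOSP of the new problem is a $(\delta,\delta)$-SOSP of the old one, and likewise for stationary points. The gap is still at most $\Delta$, and the new level set $\mathcal L=\{x\in\mathcal X:\psi(x)\le\psi(x^1)\}$ lies in $\mathbb B(x^1,1+2\Delta/\delta)$. After renormalizing, we may thus assume that we know $G=\mathrm{poly}$, $G\ge2$, with
$$
\|\nabla f(x)\|\le G-1\qquad\text{for all }x\in\mathcal X\text{ with }\operatorname{dist}(x,\mathcal L)\le1 .
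$$

*Parameters.* Put
$$
K=\max\Big\{\omega(x^1),\frac{16G}{\delta}\Big\},\quad \beta=\frac{\delta}{10^4K},\quad r=\Big(\frac{\beta^2\mu}{16m^2K}\Big)^{1/3},\quad b=m\mu\log\Big(1+\frac{2K}\mu\Big).
$$
A center $c$ is *admissible* if $\omega(c)\le2K$ and $\operatorname{dist}(c,\mathcal L)\le1$.

We write $o(1)$ for a quantity bounded by $\mathrm{poly}\cdot\mu^\alpha$ with an absolute $\alpha>0$. Examples are $r$, $\sqrt\mu/r$, $r^2/\sqrt\mu$ and $b/r^2$. The analysis uses finitely many inequalities of the form $o(1)\le1/\mathrm{poly}$. They all hold when $\mu\le\mu_0$, for a suitable $\mu_0=1/\mathrm{poly}$.

If $\mu>\mu_0$, Algorithms 2 and 3 simply call Algorithm 1, which then has cost poly by Theorem 4.4. So we assume $\mu\le\mu_0$ when describing and analyzing them.

**Procedure Ball$(c,F)$.** The input is an admissible center $c$ and a quadratic $F$ with $\|\nabla F\|\le G$ on $\mathbb B(c,2r)$. The only evaluation is at $c$. Set $z=c$ and repeat the following round.

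1. Take a trust-region step for $F/\mu+\hat B$ from $z$, with matrix $\hat N_z$ and radius $\beta$, to a point $y$. If it is terminal, return $y$ with the flag *stationary*.
2. Let
$$
Q(d)=\nabla F(y)^\top d+\frac{G^2}{2m\mu}\|d\|^2-\mu\log\det\big(\hat X(y)+D\hat X(y)[d]\big).
$$
By damped Newton steps from $0$, find $d$ with $Q(d)\le Q(0)$ and $\|\nabla Q(d)\|\le G$. Set $z\leftarrow y+d$.
3. If $\hat\omega(z)>K$, return $z$ with the flag *singular*. Otherwise, if $\|z-c\|\ge r$, return $z$ with the flag *moved*.

Step 2 recenters the iterate. We will see that if $\hat\omega$ is still large afterwards, then the point is already a solution.

**Procedure Descend$(c,p)$.** Here $p$ is a convex quadratic. Call Ball$(c,F)$ with $F=\hat f+p+\frac\delta8\|\cdot-c\|^2$. If the flag is *moved*, repeat with the returned point as center. Otherwise output the returned point.

**Algorithm 2.** Run Descend$(x^1,0)$.

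### 3.3 Localized IPM

Descend gains an amount of order $r^2$ per evaluation. The last method first reduces the gap that Descend must close to order $r$. Put
$$
\Gamma=512\sqrt m\,K,\qquad M=2G\Gamma,\qquad t_0=\frac{\delta}{2048M},\qquad \sigma_k=128Mt_02^{-k},\qquad t_*=r^{1/3}.
$$
We may assume $t_*\le t_0/100$.

**Procedure Jump$(c,p,t)$.**

1. With the model at $c$, find $w\in\mathbb B(c,t)$ such that $\hat X(w)\succeq-t^3I$ and
$$
(\hat f+p)(w)\le(\hat f+p)(v)+t^3\quad\text{for all }v\in\mathbb B(c,t)\text{ with }\hat X(v)\succeq-\tfrac12t^3I. \tag{4}
$$
2. Set $x=c$. While $\|w-x\|>\Gamma t^3$, put $u=(w-x)/\|w-x\|$ and replace $x$ by the result of Ball$(x,F)$, where
$$
F(z)=-u^\top(z-x)+\frac{\|z-x\|^2}{8r}.
$$
If a flag is *singular*, the whole method stops and outputs that point.
3. Return $x$.

Step 1 is the *global subproblem*. It needs no evaluations beyond the one at $c$. In all our calls, $\|\nabla(\hat f+p)\|\le G$ and $\|D\hat X\|\le2$ on $\mathbb B(c,2t)$. So one can take the best point satisfying $\hat X\succeq-t^3I$ in a $t^3/(4G)$-net of $\mathbb B(c,t)$. This takes time exponential in $n$.

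**Algorithm 3.**

- *Phase 1.* Set $c=x^1$ and compute $x=\text{Jump}(c,0,t_0)$. If $f(x)\le f(c)-Mt_0^3$, set $c\leftarrow x$ and jump again. Otherwise put $c_0=c$ and $p_{-1}=0$.
- *Phase 2.* For $k=0,1,\dots$, put $p_k=p_{k-1}+\sigma_k\|\cdot-c_k\|^2$. If $t_k=t_*$, go to Phase 3. Otherwise put
$$
t_{k+1}=\max\{t_*,(2Mt_k^3/\sigma_k)^{1/2}\},\qquad c_{k+1}=\text{Jump}(c_k,p_k,t_{k+1}).
$$
- *Phase 3.* Run Descend$(c_k,p_k)$.

## 4 Worst-case complexity

### 4.1 Local estimates

For $y$ in the closure of $\operatorname{conv}\mathcal X$ and $j=0,1,2$, Taylor's theorem gives
$$
\|D^j(f-\hat f)(y)\|,\ \|D^j(X-\hat X)(y)\|\le\frac{\|y-c\|^{3-j}}{(3-j)!}, \tag{5}
$$
with the Frobenius norm for $X-\hat X$. This yields a feasibility criterion.

**(P)** *A path that starts in $\mathcal X$, and along which $\lambda_{\min}(\hat X(y))>\|y-c\|^3/6$, stays in $\mathcal X$.*

Indeed, (5) would hold at the first point outside $\mathcal X$ and would give $X\succ O$ there.

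**Lemma 4.1 (change of norm).** *Let $y\in\mathcal X$ and $\omega=\omega(y)$.*

1. *$\mu\|q\|\le2\omega\|q\|^*_{N_y}$ for all $q$.*
2. *$-2\omega I\preceq\nabla^2\psi(y)-\mu N_y\preceq O$ and $\nabla^2\psi(y)\succeq-\omega I$.*
3. *If $\nabla^2\psi(y)\succeq-\gamma\mu N_y-\sigma I$ with $\gamma,\sigma\ge0$, then $\nabla^2\psi(y)\succeq-(\sigma+2\gamma\omega)I$.*

*Proof.* Part 1 follows from $N_y\preceq(\omega^2/\mu^2+\omega/\mu)I$. The first two terms of (2) have total absolute value at most $\omega\|d\|^2$, which gives part 2. For part 3, substitute $\mu N_y\preceq\nabla^2\psi(y)+2\omega I$. ∎

The next lemma compares the barrier with its model. It is proved in Appendix A.

**Lemma 4.2 (local accuracy).** *Let $\hat X(z)\succ O$. Put $N=\hat N_z$, $a=(\mu/\hat\omega(z))^{1/2}$ and $\mathcal E=\{y:\|y-z\|_N\le1/4\}$. Measure derivatives in the norms induced by $\|\cdot\|_N$.*

1. *On $\mathcal E$, we have $\hat X(y)\succeq\frac12\hat X(z)$, and $\nabla^2\hat B$ is $20$-Lipschitz.*
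2. *Let $z\in\mathcal X$, $y\in\mathcal E$ and $y,z\in\mathbb B(c,\rho)$. Put $\eta_j=a^{j-2}\rho^{3-j}$ and suppose $\eta_0,\eta_1\le1$. Then*
$$
y\in\mathcal X,\qquad \tfrac23\hat\omega(z)\le\omega(y)\le2\hat\omega(z),\qquad N\preceq5N_y .
$$
*Moreover, both $e=B-\hat B$ and $e=(\psi-\hat\psi)/\mu$ satisfy*
$$
|e(y)|\le\eta_0/3,\qquad\|De(y)\|\le\eta_0+\eta_1,\qquad\|D^2e(y)\|\le6(\eta_0+\eta_1+\eta_2).
$$

**Lemma 4.3 (trust-region step).** *Suppose $\nabla^2\Phi$ is $20$-Lipschitz for $\|\cdot\|_N$ on the trust region of radius $\beta$. A nonterminal step decreases $\Phi$ by at least $6\beta^3$. After a terminal step, $\|\nabla\Phi\|_N^*\le30\beta^2$ and $\nabla^2\Phi\succeq-40\beta N$.*

*Proof.* By (3), the Taylor polynomial decreases by at least $\lambda\beta^2/2$. Its error is at most $20\beta^3/6$, which proves the first claim. By (3) again, the new gradient has norm at most $\lambda\beta+10\beta^2$, and the new Hessian is at least $-(\lambda+20\beta)N$. ∎

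### 4.2 Complexity of the short-step IPM

**Theorem 4.4.** *Under Assumptions 1 and 2, Algorithm 1 outputs an $(\varepsilon_g,\varepsilon_H)$-SOSP after*
$$
2+O\big(\Delta(\varepsilon^{-3/2}+\mu^{-1}\varepsilon^{-1/2})\big)
$$
*evaluations and $1+O(\Delta\mu^{-1}\varepsilon^{-3/2})$ trust-region steps. The implied constants are absolute.*

*Proof.* Every inner iterate has $s:=\|y-c\|_{N_c}\le2\theta\le1/8$. Apply Lemma 4.2 with $z=c$ and $\rho=as$. Since $as\le2\sqrt\mu\,\theta\le2\tau$, we have $\eta_j\le2\tau s^{2-j}$, and so $y\in\mathcal X$. After $J$ nonterminal steps from $c$,
$$
\frac{\psi(c)-\psi(y)}\mu\ge6J\tau^3+2\tau s^2-\frac{\eta_0}3\ge6J\tau^3+\tau s^2 .
$$
A change of center has $s\ge\theta$, and $\mu\tau\theta^2=\min\{\tau^3,\mu\tau/256\}$. Summing the decreases gives both counts.

After the terminal step, Lemmas 4.2 and 4.3 give
$$
\|\nabla\psi(y)/\mu\|^*_{N_c}\le30\tau^2+4\tau s+2\tau(s+s^2)\le43\tau\theta,\qquad\nabla^2\psi(y)\succeq-58\tau\mu N_c .
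$$
Write the output as $x=y+d$. From $N_c\preceq5N_y$ we obtain
$$
\|d\|_{N_y}\le100\tau\theta\le7\tau,\qquad\|d\|\le\sqrt\mu\,\|d\|_{N_y}\le100\tau^2,\qquad\nabla^2\psi(y)\succeq-290\tau\mu N_y .
$$
Now apply Lemma 4.2 with $y$ as both the center and the point $z$, so that $\eta_j\le\|d\|_{N_y}^{3-j}$. It shows that $x\in\mathcal X$, $\omega(y)\le\frac32\omega(x)$, and
$$
\nabla\psi(x)=(\nabla^2\psi(y)-\mu N_y)d+\mu q,\qquad\|q\|^*_{N_y}\le12\|d\|_{N_y}^2\le588\tau^2,
$$
$$
\nabla^2\psi(x)\succeq-(290\tau+28\|d\|_{N_y})\mu N_y\succeq-2430\tau\mu N_x .
$$
By Lemma 4.1, $\|\nabla\psi(x)\|\le1376\tau^2\omega(y)\le\varepsilon\,\omega(x)$ and $\nabla^2\psi(x)\succeq-4860\tau\,\omega(x)I\succeq-\sqrt\varepsilon\,\omega(x)I$. ∎

For $\mu\ge\varepsilon$ the evaluation bound has order $\varepsilon^{-3/2}$, which is the optimal order for unconstrained problems [4].

### 4.3 Complexity of the long-step IPM

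**Lemma 4.5 (Ball).** *Ball$(c,F)$ stops after $J\le\mathrm{poly}\cdot\mu^{-2/3}$ rounds, each with at most $\mathrm{poly}$ Newton steps. It returns a point $x\in\mathcal X\cap\mathbb B(c,2r)$ with the following properties.*

1. *If the flag is stationary, then $\omega(x)\le4K$, $\|\nabla(F+\mu B)(x)\|\le\delta/4$ and $\nabla^2(F+\mu B)(x)\succeq-205\beta\mu N_x$.*
2. *If the flag is moved, then $\|x-c\|\ge r$, $\omega(x)\le2K$ and*
$$
(F+\mu B)(x)\le(F+\mu B)(c)+\mu-6J\mu\beta^3 .
$$
3. *If the flag is singular, then $x$ is a $(\delta,\delta)$-SOSP.*

*Proof.* We show inductively that each round starts with $z\in\mathcal X$, $\|z-c\|<r$ and $\hat\omega(z)\le2K$.

*Step 1 of a round.* We have $\|y-z\|\le\sqrt\mu\le r/2$. Apply Lemma 4.2 with $\rho=2r$. Then $\eta_0\le16Kr^3/\mu\le\beta^2$ and $\eta_1,\eta_2=o(1)$. Hence $y\in\mathcal X$ and $\omega(y),\hat\omega(y)\le4K$.

Suppose the step is terminal. At $y$, the function $F/\mu+B$ then has gradient of norm at most $32\beta^2$ in $\|\cdot\|^*_{\hat N_z}$, and Hessian at least $-41\beta\hat N_z$. Part 1 follows from $\hat N_z\preceq5N_y$, Lemma 4.1(1), and $576K\beta^2\le\delta/4$.

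*Step 2 of a round.* Put $S=\hat X(y)+D\hat X(y)[d]$, $W=\mu S^{-1}$ and $\zeta=G\|d\|/(m\mu)$. We have $\langle W,D\hat X(y)[d]\rangle=m\mu-\langle W,\hat X(y)\rangle$. So the inequality $\nabla Q(d)^\top d\le G\|d\|$ gives
$$
0<\langle W,\hat X(y)\rangle\le m\mu(1+2\zeta-\zeta^2)\le2m\mu .
$$
Consequently
$$
\zeta\le\tfrac52,\qquad S\succeq\frac{\hat X(y)}{2m},\qquad\|W\|_F\le8mK,\qquad\|D\hat X(y)^*W\|\le(2+\zeta)G\le\tfrac92G. \tag{6}
$$
In particular $\|d\|\le r/2$ and $\|d\|^2\le r^3$.

Along the segment from $y$ to the new point $z=y+d$, we have $\lambda_{\min}(\hat X)\ge\mu/(8mK)-\|d\|^2/2>(2r)^3/6$. So $z\in\mathcal X$ by (P). Both $X(z)$ and $\hat X(z)$ are within $2r^3$ of $S$ in Frobenius norm, and $2r^3\|S^{-1}\|\le1/2$. Therefore
$$
\|Z(z)-W\|_F,\ \|\hat Z(z)-W\|_F\le\frac{4r^3\|W\|^2}{\mu}\le16K\beta^2\le1. \tag{7}
$$
Together with the tests in Step 3, this completes the induction.

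*Number of rounds.* Let $\Phi=F+\mu\hat B$. The bound on $\nabla F$ implies $\|\nabla^2F\|\le G/(2r)$. By (6), (7) and the convexity of $-\log\det$,
$$
\Phi(y+d)-\Phi(y)\le Q(d)-Q(0)-\Big(\frac{G^2}{2m\mu}-\frac G{4r}-\frac{8mK+1}2\Big)\|d\|^2\le0 .
$$
By Lemma 4.3, each complete round thus decreases $\Phi$ by at least $6\mu\beta^3$. Convexity also gives
$$
\Phi(c)-\Phi(z)\le2Gr+\langle Z(c),\hat X(z)-X(c)\rangle\le(2G+8K)r .
$$
This bounds $J$.

*Newton steps.* The function $Q/\mu$ is self-concordant and strongly convex. Its minimizer $d^*$ also satisfies (6). Hence $Q(0)-Q(d^*)\le\|\nabla Q(0)\|\|d^*\|\le\mathrm{poly}\cdot\mu$ and $\|\nabla^2Q(d^*)\|\le\mathrm{poly}/\mu$.

On a self-concordant function with initial gap $\Delta'$, the damped Newton method is monotone and reaches Newton decrement $\kappa\le1/10$ in $O(\Delta'+\log(1/\kappa))$ steps. The Hessian is then within a constant factor of the Hessian at the minimizer [14]. At such a point $\|\nabla Q\|\le\mathrm{poly}\cdot\kappa$, so poly steps suffice.

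*Parts 2 and 3.* By (7), $|\omega(z)-\hat\omega(z)|\le2$. If the flag is *moved*, then $\omega(z)\le K+2\le2K$. Convexity and (5) give $\mu B(z)\le\mu\hat B(z)+2K(2r)^3/6\le\mu\hat B(z)+\mu$, which proves part 2.

If the flag is *singular*, then $\omega(z)\ge K/2\ge8G/\delta$. Also $\|DX(z)-D\hat X(y)\|\le2r^2+\|d\|=o(1)$. By (6) and (7),
$$
\|\nabla\psi(z)\|\le G+\tfrac92G+1+o(1)\le8G\le\delta\,\omega(z).
$$
Lemma 4.1(2) gives $\nabla^2\psi(z)\succeq-\omega(z)I\succeq-\delta\,\omega(z)^2I$. ∎

We call a quadratic $p$ *small at $c$* if $O\preceq\nabla^2p\preceq\frac\delta4I$ and $\|\nabla p(c)\|\le\frac\delta4$.

**Lemma 4.6 (descent).** *Let $c$ be admissible and let $p$ be small at $c$. One call of Ball in Descend either returns a $(\delta,\delta)$-SOSP, or has the flag moved and decreases $\psi+p$ by at least $\delta r^2/16+6J\mu\beta^3$.*

*Proof.* On $\mathbb B(c,2r)$ we have $\|\nabla F\|\le G-1+\delta/4+o(1)\le G$, so Lemma 4.5 applies. It covers the flag *singular* directly.

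If the flag is *moved*, the decrease is at least $\delta r^2/8-(2r)^3/6-\mu+6J\mu\beta^3$, which suffices.

If the flag is *stationary*, then $\|\nabla\psi(x)\|\le\delta/2+o(1)\le\delta$. Moreover $\nabla^2F\preceq\nabla^2f(x)+(\delta/2+2r)I$. Lemma 4.1(3) then gives
$$
\nabla^2\psi(x)\succeq-(\delta/2+2r+1640K\beta)I\succeq-\delta I.\qquad∎
$$

**Theorem 4.7.** *Under Assumptions 1 and 2, Algorithm 2 outputs an $(\varepsilon_g,\varepsilon_H)$-SOSP after $\mathrm{poly}\cdot\mu^{-2/3}$ evaluations. If the coefficient $\delta/8$ in Descend is replaced by $\delta/(8r)$, it outputs an $\varepsilon_g$-stationary point after $\mathrm{poly}\cdot\mu^{-1/3}$ evaluations. Both versions take $\mathrm{poly}\cdot\mu^{-1}$ trust-region and Newton steps in total.*

*Proof.* By Lemmas 4.5 and 4.6, all centers lie in $\mathcal L$ and are admissible. There are at most $1+16\Delta/(\delta r^2)$ of them.

In the second version, the added quadratic has gradient of norm at most $\delta/2$ on $\mathbb B(c,2r)$, so Lemma 4.5 still applies. The flag *stationary* gives $\|\nabla\psi\|\le3\delta/4+2r^2\le\delta$. The flag *moved* gives a decrease of at least $\delta r/16+6J\mu\beta^3$. So there are at most $1+16\Delta/(\delta r)$ centers.

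In both versions, the calls before the last have at most $\Delta/(6\mu\beta^3)$ rounds in total. Lemma 4.5 bounds the last call. ∎

### 4.4 Complexity of the localized IPM

Let $x,v\in\mathcal X$ with $\omega(x)\le2K$ and $\|v-x\|\le1$. Then $X(v)\preceq X(x)+I\preceq(1+2K/\mu)X(x)$, and hence
$$
\mu B(x)-\mu B(v)\le b. \tag{8}
$$

The target $w$ in Jump may be infeasible, and the segment leading to it may leave $\mathcal X$. The next lemma shows that an obstruction on the way to $w$ itself produces a solution.

**Lemma 4.8 (Jump).** *Let $\omega(c)\le2K$ and $\operatorname{dist}(c,\mathcal L)\le1/2$. Let $p$ be small at $c$, and let $r^{1/3}\le t\le t_0$. Within $2+20t/r$ evaluations, Jump$(c,p,t)$ either finds a $(\delta,\delta)$-SOSP or returns $x\in\mathcal X\cap\mathbb B(c,2t)$ with $\omega(x)\le2K$ and*
$$
(f+p)(x)\le(f+p)(v)+Mt^3\qquad\text{for all }v\in\mathcal X\cap\mathbb B(c,t). \tag{9}
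$$

*Proof.* Consider a call of Ball from a center $x$ with $\omega(x)\le2K$ and $\Gamma t^3<s:=\|w-x\|\le t$. This center is admissible, and $\|\nabla F\|\le3/2$ on $\mathbb B(x,2r)$. Let $y$ be the returned point.

We first rule out the flag *stationary*. With $Z=Z(y)$, that flag would give $DX(y)^*Z=-u+\xi$ with $\|\xi\|\le3/4$. Then
$$
\langle Z,X(y)+DX(y)[w-y]\rangle=m\mu+(-u+\xi)^\top(su+x-y)\le4r-s/4 .
$$
On the other hand, $\|y-c\|\le3t$ and $\|w-y\|\le2s\le2t$. For the model at $c$, (5) gives
$$
\|X(y)+DX(y)[w-y]-\hat X(w)\|_F\le\tfrac92t^3+9t^3+2s^2 .
$$
Since $\hat X(w)\succeq-t^3I$ and $\operatorname{tr}Z\le4\sqrt mK=\Gamma/128$, it follows that
$$
\frac s4\le4r+\frac\Gamma{128}(15t^3+2s^2)\le4t^3+\frac{15\Gamma}{128}t^3+\frac s8 .
$$
Thus $s\le(32+15\Gamma/16)t^3\le\Gamma t^3$, a contradiction.

The flag *singular* gives a solution. If the flag is *moved*, Lemma 4.5(2) and (8) give $u^\top(y-x)\ge r/8-b-\mu\ge r/10$. As $s\ge40r$,
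$$
\|y-w\|^2\le s^2-sr/5+4r^2\le(s-r/20)^2 .
$$
So the hypotheses on the center persist until the loop ends, and there are at most $20t/r$ moves.

On return, $\|x-w\|\le\Gamma t^3\le t$. Every $v$ in (9) satisfies $\hat X(v)\succeq-t^3I/6$. By (4) and (5),
$$
(f+p)(x)\le(\hat f+p)(w)+G\Gamma t^3+\tfrac43t^3\le(f+p)(v)+(G\Gamma+3)t^3.\qquad∎
$$

**Theorem 4.9 (optimal dependence on $\mu$).** *Under Assumptions 1 and 2, Algorithm 3 outputs an $(\varepsilon_g,\varepsilon_H)$-SOSP after $\mathrm{poly}\cdot\mu^{-1/3}$ evaluations, all at strictly feasible points. It solves at most $\mathrm{poly}+O(\log\log(3/\mu))$ global subproblems.*

*Proof.* An early stop in Jump returns a solution, so we may suppose that none occurs.

*Phase 1.* By (8), each accepted jump decreases $\psi$ by at least $Mt_0^3-b\ge Mt_0^3/2$. Hence the accepted points lie in $\mathcal L$, and there are at most $1+2\Delta/(Mt_0^3)=\mathrm{poly}$ jumps. Put $\mathcal U=\mathcal X\cap\mathbb B(c_0,t_0)$. The final rejection and (9) give
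$$
f(c_0)\le f(v)+2Mt_0^3\qquad(v\in\mathcal U).
$$

*The radii in Phase 2.* Put $u_k=2^kt_k/t_0$, so $u_0=1$. Until the floor $t_*$ is reached,
$$
t_{k+1}=t_k\sqrt{u_k}/8,\qquad u_{k+1}=u_k^{3/2}/4 .
$$
So the phase has $O(\log\log(1/t_*))$ jumps, and $\sum_{k\ge1}2t_k\le2t_0/7+2t_*\le t_0/3$. Also $\nabla^2p_k\preceq4\sigma_0I=\frac\delta4I$. By induction, Lemma 4.8 applies to every jump, all $c_k$ lie in $\mathbb B(c_0,t_0/3)$, and every $p_k$ is small at every point of $\mathcal U$.

*The invariant in Phase 2.* We claim that for all $v\in\mathcal U$,
$$
(f+p_k)(v)\ge(f+p_k)(c_k)+\sigma_k\|v-c_k\|^2-2Mt_k^3. \tag{10}
$$
This is equivalent to $(f+p_{k-1})(c_k)\le(f+p_{k-1})(v)+2Mt_k^3$, so it holds for $k=0$.

Assume it for $k$. Since $\sigma_kt_{k+1}^2\ge2Mt_k^3$, no point of $\mathcal U$ outside $\mathbb B(c_k,t_{k+1})$ has a smaller value of $f+p_k$ than $c_k$. Therefore (9) gives $(f+p_k)(c_{k+1})\le(f+p_k)(v)+Mt_{k+1}^3$ for every $v\in\mathcal U$. This proves (10) for $k+1$.

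*Phase 3.* Let $k$ be the last index. Then $2^kt_*\le2^kt_{k-1}\le2t_0$, so $\sigma_k\ge64Mt_*$. By (8), (10) and $b\le Mt_*^3$,
$$
(\psi+p_k)(v)\ge(\psi+p_k)(c_k)+64Mt_*\|v-c_k\|^2-3Mt_*^3\qquad(v\in\mathcal U). \tag{11}
$$
Descend decreases $\psi+p_k$ as long as its centers lie in $\mathcal U$. By (11), such a center is within $t_*$ of $c_k$. The next center is then within $t_0/3+t_*+2r\le t_0$ of $c_0$. Hence all centers lie in $\mathcal U$. By Lemma 4.6 and (11), Descend outputs a $(\delta,\delta)$-SOSP after at most
$$
1+\frac{48Mt_*^3}{\delta r^2} \tag{12}
$$
evaluations.

Since $t_*^3=r$, each of the three phases uses at most $\mathrm{poly}/r=\mathrm{poly}\cdot\mu^{-1/3}$ evaluations. ∎

## 5 Lower bound for interior methods

**Theorem 5.1.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $\Delta\ge1$, $\varepsilon_g\le\kappa_0$ and $\mu\le\kappa_0(\varepsilon_g/\Delta)^{3/2}$. Consider any randomized interior method that makes at most*
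$$
\kappa_0\,\Delta\,\varepsilon_g^{-1}\mu^{-1/3}
$$
*queries. Then there is a $C^\infty$ instance on which it outputs an $\varepsilon_g$-stationary point with probability less than $1/5$. The instance satisfies Assumptions 1 and 2, and has $n=m=2$, $\|\nabla f(x^1)\|\le1$ and $\omega(x^1)\le4$.*

*The same bound holds for finding an $\varepsilon$-SOSP$(\mu,\nu)$ with $\nu\le1$ and $\|Z-Z(x)\|_F\le1$.*

The last condition corresponds to the boundedness of $Z-\mu X^{-1}$ that [1] assumes for convergence. On these instances $\Pi$ is bounded independently of $\mu$. Thus Theorems 4.9 and 5.1 match in $\mu$.

*Proof.* The feasible set will be a strip of width $2\mu$ around a curve that is random at every scale.

*Construction.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $g=60\varepsilon_g$ and $h=A\mu^{1/3}$, where $A$ is a large absolute constant chosen before $\kappa_0$. Let $J$ be the largest integer with $2^Jgh\le\Delta/2$. Put $h_j=2^jh$, $\ell=h_J$ and $a_j=1000\cdot3^j\mu$. With independent uniform variables $\xi_*,\xi_{ij}\in[0,1]$, define
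$$
\gamma(s)=\xi_*a_J\,\chi\big(2(1-s/\ell)_+\big)+\sum_{j=0}^J\sum_{i=1}^{2^{J-j}}\xi_{ij}a_j\,\chi(s/h_j-i).
$$
At each $s$, at most two terms of each inner sum are nonzero. So, with $C$ absolute,
$$
|\gamma^{(k)}|\le CA^{-3}h^{3-k}\sum_{j=0}^J(3/2^k)^j\qquad(k=1,2,3).
$$
For small $\kappa_0$ we have $h^2\le g/\Delta\le1$. Also $h^2(3/2)^J\le h^22^{2J/3}\le(h^2\Delta/g)^{2/3}\le1$. For large $A$, all three derivatives are therefore at most $1$ in absolute value.

Let $x^1=0$, $w(x)=x_2-\gamma(x_1)$, and
$$
f(x)=-g\int_0^{x_1}\chi\big((s-\ell)_+\big)\,ds,\qquad X(x)=\tfrac12\operatorname{diag}\big(\mu+w(x),\,\mu-w(x)\big).
$$
Assumption 1 holds with $L=1$. The barrier is minimal at $x^1$, so the gap is at most $g(\ell+1)\le\Delta$. Moreover $\|\nabla f(x^1)\|=g$ and $\omega(x^1)=1+2\sqrt2$.

*Every solution has $x_1>\ell$.* Both kinds of solution provide a matrix $\Lambda$ with $\|\Lambda-Z(x)\|_F\le1$ and
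$$
R:=\|\nabla f(x)-DX(x)^*\Lambda\|\le2\varepsilon_g\omega(x).
$$
Indeed, take $\Lambda=Z(x)$ or $\Lambda=(1+\nu)Z(x)-\nu Z$. Put $\lambda=(\Lambda_{11}-\Lambda_{22})/2$. The smaller diagonal entry of $Z(x)$ is at most $2$, so $\omega(x)\le7+2|\lambda|$.

If $x_1\le\ell$, then $R=\|(-g+\lambda\gamma'(x_1),-\lambda)\|$. Hence $|\lambda|\le R$ and $g\le2R$. It follows that $R\le14\varepsilon_g+4\varepsilon_gR$, so $R\le28\varepsilon_g$ and $g\le56\varepsilon_g$. This contradicts the choice of $g$.

*A guessing estimate.* By averaging, it suffices to treat a deterministic method on the random instance. Count its output as a query. For small $\kappa_0$, the number $T$ of queries satisfies $T\le2^J/88$.

Consider one random term of $\gamma$, with amplitude $a$ and coefficient $\xi$. Suppose its bump vanishes for $s\le s_0$ and equals $1$ on an interval $I$. We claim that for every $q\ge1$,
$$
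\Pr\big[\text{the first query in }\mathcal X\cap\{x_1>s_0\}\text{ is among the first }\lfloor q\rfloor\text{ queries with }x_1\in I\big]\le\frac{2q\mu}a. \tag{13}
$$
To see this, fix all other coefficients. Run the method against the oracle that rejects every query with $x_1>s_0$. This run does not depend on $\xi$. It makes the same queries as the true run, up to and including the first query in $\mathcal X\cap\{x_1>s_0\}$. Each fixed point with $x_1\in I$ lies in $\mathcal X$ with probability at most $2\mu/a$. A union bound gives (13).

*Progress of the method.* The *frontier* is the largest first coordinate of a strictly feasible query so far, starting from $0$. Consider the advances of the frontier from $s$ to $s'\le\ell$. Those shorter than $2h$ have total length at most $2hT$.

For any other advance, choose $j$ with $2h_j\le s'-s<4h_j$. Choose $i$ with
$$
s'\in I_{ij}:=[(i-\tfrac12)h_j,(i+\tfrac12)h_j).
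$$
Then $2\le i\le2^{J-j}$ and $s<(i-1)h_j$. So the advance is made by the first strictly feasible query beyond $(i-1)h_j$. In particular, each pair $(i,j)$ occurs at most once.

Call the advance *lucky* if its query is among the first $\lfloor(5/2)^j\rfloor$ queries with $x_1\in I_{ij}$. By (13), the expected total length of the lucky advances is at most
$$
\sum_{j}2^{J-j}\cdot4h_j\cdot\frac{2(5/2)^j\mu}{a_j}\le\frac{48\,\ell}{1000}.
$$
For fixed $j$ the intervals $I_{ij}$ are disjoint. Hence at most $T(2/5)^j$ advances of level $j$ are not lucky. Over all levels, their total length is at most $\sum_j4h_jT(2/5)^j\le20hT$.

Suppose the method succeeds, and consider its first strictly feasible query with $x_1>\ell/2$. By (13) for $\xi_*$, the event that this query has $x_1>\ell$ has probability at most $2T\mu/a_J\le0.002$. Otherwise the advances ending in $[0,\ell]$ have total length above $\ell/2$. Since $22hT\le\ell/4$, the lucky ones then contribute at least $\ell/4$. By Markov's inequality, this has probability at most $0.192$. The success probability is therefore below $1/5$. ∎

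## 6 Extension to problems satisfying the MFCQ

**Assumption 3.** The bounds of Assumption 1 hold on all of $\mathbb R^n$. There is a known $\varsigma\in(0,1]$ such that every $x\in\mathcal X$ admits a vector $v$ with $\|v\|\le1$ and $X(x)+DX(x)[v]\succeq\varsigma I$.

By compactness, such a $\varsigma$ exists if the feasible set is compact and the MFCQ holds at each of its points.

**Theorem 6.1.** *Under Assumptions 1–3, a variant of Algorithm 3 outputs an $(\varepsilon_g,\varepsilon_H)$-SOSP after $\mathrm{poly}+O(\log\log(3/\mu))$ evaluations. Here $1/\varsigma$ is added to $\Pi$.*

*Proof.* Increase $K$ so that $K\ge1/\varsigma$, and set $t_*=r^{2/3}$. Replace Step 2 of Jump by $x=w+\alpha v$. Here $v$ is the vector of Assumption 3 at $c$, found by solving a linear semidefinite program, and $\alpha=8t^3/\varsigma\le\Gamma t^3$. Then
$$
\hat X(x)\succeq(1-\alpha)\hat X(w)+\alpha\big(\hat X(w)+D\hat X(w)[v]\big)-\tfrac{\alpha^2}2I\succeq\big(-t^3+\alpha(\varsigma-3t-\tfrac\alpha2)\big)I\succeq3t^3I .
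$$
By (5), $X(x)\succeq t^3I$. So $x\in\mathcal X$ and $\omega(x)\le1+\sqrt m\,\mu/r^2\le2K$.

The last paragraph of the proof of Lemma 4.8 now gives (9) for all $t\in[t_*,t_0]$, with at most two evaluations per jump. The inequality $b\le Mt_*^3$ still holds, so the proof of Theorem 4.9 applies. There are $\mathrm{poly}+O(\log\log(3/\mu))$ jumps, and (12) equals $1+48M/\delta$. ∎

## 7 Discussion and conclusion

For fixed small tolerances, interior methods need $\Theta(\mu^{-1/3})$ evaluations in the worst case to find an approximate SOSP of the barrier problem of an NSDP. The exponent reflects the distance over which a quadratic model predicts the constraint to accuracy $\mu$. By Proposition 2.2, each of our second-order methods can serve as the inner solver in the outer loop of [1].

Three questions remain open. First, at polynomial arithmetic cost we reach the exponent $1/3$ for first-order points, but only $2/3$ for second-order points. Second, the factors poly are not optimized, so Theorem 4.9 is sharp in $\mu$ but not jointly in $\mu$ and the tolerances. Third, Theorem 5.1 does not cover methods that read the values of $X$ at infeasible points.

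## Appendix A. Proof of Lemma 4.2

Put $R=\hat X(z)^{-1/2}$, $\hat E=R\hat XR-I$ and $E=RXR-I$. We have $\|R\|^2\le a^{-2}$ and $\|d\|\le a\|d\|_N$. Hence $\|D\hat E(z)\|\le1$ and $\|D^2\hat E\|\le1$. On $\mathcal E$ it follows that
$$
\|\hat E\|_F\le\tfrac9{32},\qquad\|D\hat E\|\le\tfrac54 .
$$

*Proof of part 1.* The first bound gives $\hat X(y)\succeq\frac12\hat X(z)$. Let $P=(I+\hat E)^{-1}$, so that $\|P\|\le32/23$. Along a direction of unit $N$-norm, the third derivative of $\hat B$ is
$$
-2\operatorname{tr}\big((P\hat E')^3\big)+3\operatorname{tr}(P\hat E'P\hat E'').
$$
Its absolute value is at most $2(40/23)^3+3(40/23)(32/23)<20$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal, so $\nabla^2\hat B$ is $20$-Lipschitz.

*Proof of part 2.* On the segment $[z,y]$ we have $\lambda_{\min}(\hat X)\ge a^2/2>\rho^3/6$. Thus $y\in\mathcal X$ by (P). By (5),
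$$
\|D^j(E-\hat E)(y)\|\le\frac{\eta_j}{(3-j)!}\qquad(j=0,1,2). \tag{A.1}
$$
So $\|E(y)\|_F\le1/2$ and $\|DE(y)\|\le7/4$. In particular $\frac12\hat X(z)\preceq X(y)\preceq\frac32\hat X(z)$, which gives the bounds on $\omega(y)$.

To compare the norms, put $U=X(y)^{-1/2}DX(y)[d]X(y)^{-1/2}$. Then $\|DE(y)[d]\|_F\le\frac32\|U\|_F$ and
$$
\|DE(y)[d]-D\hat E(z)[d]\|_F\le a^{-2}\big(\tfrac12\rho^2+\|y-z\|\big)\|d\|\le\frac{3\|d\|}{4a}.
$$
Since $a^{-2}\le\frac32\omega(y)/\mu$, we obtain
$$
\|d\|_N^2\le\tfrac92\|U\|_F^2+\tfrac{17}8a^{-2}\|d\|^2\le5\|d\|_{N_y}^2 .
$$

It remains to estimate $e$. Let $\varphi(E)=\operatorname{tr}E-\log\det(I+E)$. On $\|E\|_F\le1/2$, its first three derivatives have norms at most $1$, $4$ and $16$. We can write
$$
e=e_0+\varphi\circ E-\varphi\circ\hat E .
$$
Here $e_0=-\langle\hat X(z)^{-1},X-\hat X\rangle$ in the first case, and $(f-\hat f)/\mu$ is added to it in the second. Because $\mu^{-1}+\|\hat X(z)^{-1}\|_F=a^{-2}$, the function $e_0$ obeys the bounds (A.1) in both cases. The chain rule now gives
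$$
\begin{aligned}
|e(y)|&\le\tfrac{\eta_0}6+\tfrac{\eta_0}6,\\
\|De(y)\|&\le\tfrac{\eta_1}2+\tfrac{\eta_1}2+4\cdot\tfrac{\eta_0}6\cdot\tfrac54,\\
\|D^2e(y)\|&\le\eta_2+\big(\eta_2+4\cdot\tfrac{\eta_0}6\big)+4\cdot\tfrac{\eta_1}2\big(\tfrac74+\tfrac54\big)+16\cdot\tfrac{\eta_0}6\big(\tfrac54\big)^2 .
\end{aligned}
$$
These imply the stated bounds. ∎
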